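# Learning strong equilibrium with bounded memory

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the infinite repetition of a finite $n$-player game. Each player chooses independently, by logistic response to the average payoffs that her own actions earned in the remembered past. We characterize the conventions that last when memory is long and players are close to rational. In generic games they are exactly the action profiles that no randomly formed coalition can block, which we call inner strong equilibria. When memory fades gradually, play is almost always at these equilibria, from any starting point, in every game in which they can be reached by suitable coalitional improvements. Thus players who never coordinate select the efficient outcome of every game of common interest, provide every step-level public good worth its cost to each contributor, and reach a stable matching in every marriage market with strict preferences. The results depend neither on beliefs about untried actions nor on the order in which memory and rationality grow.

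**Keywords:** bounded logistic quantal response learning, strong equilibrium, core, long run outcomes.

## 1. Introduction

Suppose a footbridge can be repaired only if ten households turn up on the same morning. A household that turns up alone wastes its time, so staying at home is a strict Nash equilibrium. Or suppose a firm and a worker prefer each other to their present partners, but an approach that is turned down is costly. Then their mismatch is a strict Nash equilibrium too. We nevertheless expect such arrangements to break down, and the usual explanation is that people talk and act together. This is the idea behind the strong equilibrium of Aumann (1959). Is the talking necessary? What happens if each person merely tends to repeat what has paid her well, as far back as she can remember?

Roy (2006) models such behavior as *bounded logistic quantal response learning*. His players average their own payoffs over a recent segment of history, limited by a cognitive bound $\zeta$, and respond with a degree of rationality $\lambda$. He asks for a classification of games, by payoffs, into those in which cooperation lasts and those in which it does not. His selection results concern certain symmetric $2\times2$ games, depend on beliefs about untried actions, and outside the Prisoners' Dilemma are proved only for $\zeta=1$.

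We address this question for long memories and arbitrary finite games. An *objection* to an action profile is a lottery over deviations by coalitions under which each deviating action, conditional on being used, pays at least the status quo. A profile without objections is an *inner strong equilibrium*. We show the following.

(i) An established inner strong equilibrium lasts for a time exponential in $\lambda\zeta$. In a generic game every other established profile, even a strict Nash equilibrium, is disrupted within $\zeta$ periods with probability $e^{-o(\lambda\zeta)}$. This holds for Roy's memory rule and also for a memory that fades at history dependent rates (Theorems 4.1 and 4.2).

(ii) With fading memory, inner strong equilibria are played almost all the time whenever chains of coalitional improvements lead to them (Theorem 5.1). This covers games of common interest, step-level public goods and marriage markets.

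The mechanism is simple. A player has almost no remembered experience of an action she has abandoned, so one trial can overwrite her opinion of it. If several players happen to try new actions together and all gain, they all continue, as a coalition would. If instead the losses of deviators cannot be covered by their gains, the deviation can be kept alive only by a number of mistakes proportional to the length of memory.

Best reply models select risk dominant equilibria in $2\times2$ coordination games (Kandori et al., 1993; Young, 1993). The closest antecedent of our mechanism is Robson and Vega-Redondo (1996). They show that imitation of realized average payoffs selects efficiency in games of common interest, because a few mutants who meet each other determine the record of a new strategy. Josephson and Matros (2004) and Bergin and Bernhardt (2009) obtain efficiency results for imitation with memory. Banchio and Mantegazza (2023) and Douglas et al. (2026) show that the actions of independent learners can become correlated and support cooperation.

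Dynamic foundations for coalitional stability, such as Newton (2012), Sawa (2014) and Avrachenkov and Singh (2015), put joint moves into the dynamics. Other work designs payoff-based rules with moods or aspirations so as to reach efficient outcomes (Pradelski and Young, 2012; Marden et al., 2014), the core of an assignment game (Nax and Pradelski, 2015), or a stable matching (Shah et al., 2024). We use none of these devices. To our knowledge, neither the characterization in (i) nor the selection in (ii) was known for plain logistic response to own average payoffs. Blocking by random coalitions is borrowed from the inner core of cooperative games (Myerson, 1991, Chapter 9), which explains our terminology.

Section 2 sets out the model and Section 3 collects properties of memory. Sections 4 and 5 prove (i) and (ii). Section 6 contains applications, Section 7 discusses limits and waiting times, and Section 8 concludes.

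## 2. The general environment

Players $i=1,\dots,n$ have finite action sets $A_i$ and payoffs $u_i:A\to[0,1]$, where $A=\prod_iA_i$ and $|A|\ge2$. The range of payoffs is a normalization. The profile played in period $t=1,2,\dots$ is $x(t)$. A constant $K\ge1$ is fixed throughout, and the cognitive bound $\zeta\ge3K|A|$ is an integer.

### 2.1. Memory

At the start of period $t$, player $i$ gives weight $\omega_i^t(\tau)\in[0,1]$ to each period $\tau<t$. We consider two rules.

*Truncated memory* is the rule of Roy (2006). The complexity of a segment of history is its length, plus the number of distinct profiles in it, minus one. Periods in the longest final segment of complexity at most $\zeta$ have weight one, and all others have weight zero. Extending a segment raises its complexity, so a forgotten period is never recalled.

Under *fading memory*,

$$\omega_i^{t+1}(t)=1,\qquad \omega_i^{t+1}(\tau)=(1-\delta_i^t)\,\omega_i^t(\tau)\quad(\tau<t),$$

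where $\delta_i^t\in[1/\zeta,K/\zeta]$ is any function of the history through period $t$. Players may thus forget at different rates, and faster when the past is more heterogeneous. Constant rates give the discounted averages used in bandit problems (Garivier and Moulines, 2011).

### 2.2. Behavior rules

The *weight* of an action $b\in A_i$ is the total weight of the periods in which $i$ played it. If this is positive, the *perceived payoff* of $b$ is

$$\pi_i^t(b)=\frac{\sum_{\tau<t:\,x_i(\tau)=b}\omega_i^t(\tau)\,u_i(x(\tau))}{\sum_{\tau<t:\,x_i(\tau)=b}\omega_i^t(\tau)}.$$

Otherwise $\pi_i^t(b)$ is the expected payoff of $b$ under an arbitrary fixed belief about the others' actions. Given the history, players choose independently, with probabilities

$$\sigma_i^t(b)=\frac{\exp\big(\lambda\varphi(\pi_i^t(b))\big)}{\sum_{b'\in A_i}\exp\big(\lambda\varphi(\pi_i^t(b'))\big)},\tag{1}$$

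where $1/K\le\varphi'\le K$ on $[0,1]$. The identity function gives the logit rule of McKelvey and Palfrey (1995). The logarithm of a positive increasing affine function gives Roy's Luce rule.

Constants in $O(\cdot)$ depend only on the game and $K$. The phrase "for large $\lambda$ and $\zeta$" means for all $\lambda\ge\lambda_0$ and $\zeta\ge\zeta_0$, with thresholds depending only on the game, $K$ and the constants already chosen. No relation between $\lambda$ and $\zeta$ is imposed.

### 2.3. Objections and conventions

Fix a profile $a$. Let $D=\{(i,b):b\in A_i,\ b\ne a_i\}$ be the set of *deviating actions*, and let $g_i(x)=u_i(x)-u_i(a)$.

**Definition 2.1** *A probability distribution $q$ on $A\setminus\{a\}$ is an objection to $a$ if*

$$\sum_{x:\,x_i=b}q(x)\,g_i(x)\ge0\qquad\text{for all }(i,b)\in D.\tag{2}$$

*It is strict if (2) is strict for every deviating action that $q$ uses. A profile with no objection is an inner strong equilibrium. The set of these profiles is $A^*$.*

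Membership in $A^*$ is decided by a linear program. Degenerate lotteries show that every departure from $a\in A^*$ strictly hurts some deviator. So $a$ is a strict Nash equilibrium and a strong equilibrium in pure actions.

The converse fails. Place three players on a circle, each with one deviating action. When exactly $i$ and $i+1$ deviate, let $i$ gain two units and $i+1$ lose one. In all other cases let deviators lose one unit. Every joint deviation hurts a participant, yet the uniform lottery over the three pairs is a strict objection.

Call $a$ *regular* if $g_i(x)\neq0$ whenever $x_i\ne a_i$, and if $a$ has a strict objection whenever it has an objection.

**Lemma 2.1** *For Lebesgue almost all payoffs, every profile is regular.*

*Proof.* The first requirement excludes finitely many hyperplanes. For the second, lower the $n$ numbers $u_i(a)$ by a common positive amount, keeping other payoffs fixed. Every objection to $a$ becomes strict. So each line in this direction contains at most one game in which $a$ has an objection but no strict one. The set of such games is semialgebraic, hence measurable, and it is null by Fubini's theorem. ■

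We measure the distance from the convention of playing $a$ by the discounted share of periods in which something else was played:

$$z_1(a)=1,\qquad z_{t+1}(a)=\Big(1-\frac1\zeta\Big)z_t(a)+\frac1\zeta\,\mathbf 1\{x(t)\ne a\}.$$

We write $z_t$ when $a$ is understood. If $N$ of the periods $t_0\le t<t_1$ have $x(t)\ne a$, then

$$N=\sum_{t_0\le t<t_1}z_t+\zeta\,(z_{t_1}-z_{t_0}).\tag{3}$$

**Definition 2.2** *The profile $a$ is durable if for every $\varepsilon>0$ there are $\xi,c>0$ such that, for large $\lambda$ and $\zeta$, after every history with $z(a)\le\xi$,*

$$\Pr\big(z(a)\text{ exceeds }\varepsilon\text{ within }e^{c\lambda\zeta}\text{ periods}\big)\le e^{-c\lambda\zeta}.$$

*It is fragile if there is $\varepsilon>0$ with the following property. For every $\gamma>0$ there is $\xi>0$ such that, for large $\lambda$ and $\zeta$, after every history with $z(a)\le\xi$,*

$$\Pr\big(z(a)\text{ exceeds }\varepsilon\text{ within }\zeta\text{ periods}\big)\ge e^{-\gamma\lambda\zeta}.$$

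Taking $\gamma<c$ shows that no profile is both.

## 3. Analysis of memory and perceived payoffs

The *regret* of a profile $x$ in period $t$ is

$$r_t(x)=\sum_i\Big(\max_b\pi_i^t(b)-\pi_i^t(x_i)\Big)\in[0,n].$$

The *cost* of a finite continuation of a history is the sum of $r_t(x(t))$ along it.

**Lemma 3.1** *After any history, a given continuation of length $T$ and cost $R$ has probability at least $|A|^{-T}e^{-K\lambda R}$. The probability that the next $T$ periods cost at least $R$ is at most $|A|^Te^{-\lambda R/K}$.*

*Proof.* By (1), the probability of $x$ in period $t$ lies between $|A|^{-1}e^{-K\lambda r_t(x)}$ and $e^{-\lambda r_t(x)/K}$. Multiply over periods, and for the second claim sum over continuations. ■

Put $C=18e^K$. The next two lemmas hold under both memory rules.

**Lemma 3.2** *(i) Each of the last $\lfloor\zeta/2\rfloor$ periods has weight at least $e^{-K}$.*

*(ii) The periods in which $a$ was not played have total weight at most $3\zeta z_t(a)$.*

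*(iii) If $z_t(a)\le1/C$, then $|\pi_i^t(a_i)-u_i(a)|\le Cz_t(a)$ and $\pi_i^{t+1}(a_i)-\pi_i^t(a_i)=O(1/\zeta)$.*

*Proof.* (i) A truncated memory has length between $\min\{t-1,\zeta-|A|+1\}$ and $\zeta$. Under fading, $(1-K/\zeta)^{\zeta/2}\ge e^{-K}$.

(ii) Since $(1-1/\zeta)^{\zeta-1}>1/3$, both rules satisfy $\omega_i^t(\tau)\le3(1-1/\zeta)^{t-1-\tau}$.

(iii) As $z_t\ge1-(t-1)/\zeta$, at least $\zeta/2$ periods have elapsed. By (i), the total weight is at least $\zeta e^{-K}/3$. By (ii), the periods in which $a$ was played therefore have weight at least $\zeta e^{-K}/6$. Another use of (ii) gives the first claim. For the second, note that one period changes the weights by $O(1)$ in total. Under truncation at most $|A|$ periods are dropped, and under fading the total weight is at most $\zeta$. ■

We shall often use the following consequence of (i), which we call *overwriting*. Suppose an action has weight $O(\nu k)$ and is then played in $k\le\zeta/2$ consecutive periods for the same payoff $u$. Then its perceived payoff is $u+O(\nu)$. This remains true while the action is left idle or earns $u$ again, provided, under truncation, that those $k$ periods are still remembered.

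The next lemma says that an action which looks good whenever it is chosen must have done well overall. The same good memories cannot pay for losses again and again.

**Lemma 3.3** *Fix $b\in A_i$, a level $p\in[-1,1]$, and an interval of $T$ periods at whose start $b$ has weight $W$. Suppose $\pi_i^t(b)\ge p$ in all but at most $E$ of the periods of the interval in which $i$ plays $b$. Then, summing over all periods of the interval in which she plays $b$,*

$$\sum_t\big(u_i(x(t))-p\big)\ge-2W-4E-\frac{4KT}{\zeta}-2.$$

*Proof.* Let $h(t)=u_i(x(t))-p$, so that $|h|\le2$, and let $H_t=\sum_{\tau<t:\,x_i(\tau)=b}\omega_i^t(\tau)h(\tau)$. Call a use of $b$ *ordinary* if $\pi_i^t(b)\ge p$, and *exceptional* otherwise. At an ordinary use, $H_t\ge0$.

Under truncation, remove the uses in the interval as follows. Take the last one remaining, at $t$ say. If it is exceptional, remove it alone. If it is ordinary, remove it in a group with all uses in the interval that are remembered at $t$. Repeat until none is left.

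The sum of $h$ over a group is $H_t+h(t)\ge-2$, unless the memory at $t$ reaches back beyond the start of the interval. That happens for at most one group, and changes its sum by at most $2W$. The last periods of different groups are more than $\zeta/2$ apart, so there are at most $1+2T/\zeta$ groups. Each use removed alone contributes at least $-2$, and the bound follows.

Under fading, let $\Psi_t=\max\{H_t,-2\}$. The increment $\Psi_{t+1}-\Psi_t$ is at most $h(t)$ at an ordinary use, at most $2K/\zeta$ when $b$ is idle, and at most $h(t)+4+2K/\zeta$ at an exceptional use. Initially $\Psi\le2W$, and always $\Psi\ge-2$. Summing the increments gives the bound. ■

Finally, for a table $p=(p_i(b))$ of numbers in $[0,1]$, let

$$\Phi(p)=\sum_i\Big(\sum_bp_i(b)-\max_bp_i(b)\Big).$$

Then $0\le\Phi\le\bar\Phi:=\sum_i|A_i|$. The following identity measures the downward ratchet of assessments noted by Sarin and Vahid (1999).

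**Lemma 3.4** *Suppose each $x_i$ maximizes $p_i$, and $p'$ differs from $p$ only in the entries $p_i(x_i)$. Then*

$$\Phi(p)-\Phi(p')=\sum_i\Big(\max_bp_i'(b)-p_i'(x_i)\Big).$$

*Proof.* We have $\Phi(p)=\sum_i\sum_{b\ne x_i}p_i'(b)$. Subtract the definition of $\Phi(p')$. ■

## 4. Stability results

Both theorems of this section hold under either memory rule.

### 4.1. Profiles without an objection

**Theorem 4.1** *In every finite game, every inner strong equilibrium is durable.*

*Proof.* Let $a\in A^*$. For every $q$, the smallest of the sums in (2) is negative. By the minimax theorem there are a probability vector $w$ on $D$ and $\eta\in(0,1/2]$ such that $\sum_{i:\,x_i\ne a_i}w(i,x_i)g_i(x)\le-2\eta$ for all $x\ne a$. Hence

$$\sum_{i:\,x_i\ne a_i}w(i,x_i)\big(g_i(x)+\eta\big)\le-\eta\qquad(x\ne a).\tag{4}$$

Given $\varepsilon$, choose $\xi>0$ with $8\xi/\eta\le\min\{\varepsilon,\eta/(2C)\}$. Fix an integer $B\ge1+8/\eta$, and put $c_0=\eta\xi/16$.

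STEP 1. Suppose $z_{t_0}\le\xi$ and the $B\zeta$ periods starting at $t_0$ cost at most $c_0\zeta$. We show by induction that, for large $\zeta$,

$$z_t\le8\xi/\eta\qquad(t_0\le t\le t_0+B\zeta).$$

Assume this at all dates in $[t_0,t)$. At most $2c_0\zeta/\eta=\xi\zeta/8$ of these periods have regret above $\eta/2$. In each of the others, Lemma 3.2(iii) shows that every player $i$ chooses an action with perceived payoff at least $u_i(a)-\eta$.

Apply Lemma 3.3 to each $(i,b)\in D$, with $p=u_i(a)-\eta$, $W\le3\xi\zeta$ and $E\le\xi\zeta/8$. Average the inequalities with the weights $w$ and use (4). The number $N$ of periods in $[t_0,t)$ in which $a$ is not played then satisfies

$$\eta N\le6\xi\zeta+\frac{\xi\zeta}{2}+4KB+2\le7\xi\zeta.\tag{5}$$

Thus $z_t\le\xi+N/\zeta\le8\xi/\eta$, completing the induction.

STEP 2. Under the same assumptions, (3) and (5) show that the sum of $z_t$ over the $B\zeta$ periods is at most $8\xi\zeta/\eta\le(B-1)\zeta\xi$. So $z_t\le\xi$ at some $t\in[t_0+\zeta,t_0+B\zeta)$. Restart the argument at the first such date.

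STEP 3. Put $c=c_0/(3K)$. By Lemma 3.1, at each start the cost assumption fails with conditional probability at most $|A|^{B\zeta}e^{-\lambda c_0\zeta/K}$. For large $\lambda$ this is at most $e^{-2c\lambda\zeta}$. At most $e^{c\lambda\zeta}$ starts are needed to cover $e^{c\lambda\zeta}$ periods, and if none fails then $z\le\varepsilon$ throughout. A union bound completes the proof. ■

The weights $w$ act as exchange rates between the accounts that players keep for their deviating actions. Every deviation draws down the combined account, and only costly mistakes allow it to be overdrawn by much.

### 4.2. Profiles with an objection

**Theorem 4.2** *Every regular profile that is not an inner strong equilibrium is fragile.*

*Proof.* Let $a$ be such a profile, and let $\kappa>0$ be the least value of $|g_i(x)|$ with $x_i\ne a_i$. We fix $\varepsilon\le\kappa/(2C)$, depending only on the game and $K$. Case 1 below imposes one more upper bound on it.

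For each small $\nu>0$ we find $\xi>0$ with the following property. For large $\zeta$, every history with $z_{t_0}\le\xi$ has a continuation of cost $O(\nu\zeta)$ that never plays $a$ and is stopped as soon as $z>\varepsilon$.

Such a continuation has length at most $\lceil2\varepsilon\zeta\rceil\le3\varepsilon\zeta<\zeta/2$, so Lemma 3.2(i) applies to all its periods. By Lemma 3.1 it has probability at least $|A|^{-\zeta}e^{-O(\nu\lambda\zeta)}$. This is at least $e^{-\gamma\lambda\zeta}$ for small $\nu$ and large $\lambda$, which proves the theorem.

Write $v_i^t=\pi_i^t(a_i)$. Until the continuation stops,

$$|v_i^t-u_i(a)|\le C\varepsilon\le\kappa/2,\qquad v_i^{t+1}-v_i^t=O(1/\zeta).\tag{6}$$

CASE 1. *The profile $a$ is a Nash equilibrium.* By regularity, a lone deviator loses at least $\kappa$, and there is a strict objection. We may take it to be rational. Clearing denominators and repeating, we obtain a list of $M$ profiles different from $a$ in which each deviating action that is used has a total gain of at least 2. Let $U\subseteq D$ be the set of these actions. Take $\xi=\nu^2$.

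For $(i,b)\in D$ define the surplus

$$s^t(i,b)=\sum_{t_0\le\tau<t:\,x_i(\tau)=b}\omega_i^t(\tau)\big(u_i(x(\tau))-v_i^t\big).$$

The sum has at most $3\varepsilon\zeta$ terms, and each weight in it changes by at most $K/\zeta$ in a period. With (6), this gives

$$s^{t+1}(i,b)-s^t(i,b)=\mathbf 1\{x_i(t)=b\}\,g_i(x(t))+O(\varepsilon).\tag{7}$$

Put $m=\lceil(M+2)/\kappa\rceil$ and $M'=M+m|U|$. Choose $\varepsilon$ so small that the errors in (7) over $M'$ periods total at most 1 in absolute value.

The continuation begins by playing $(b,a_{-i})$ for $\lceil\nu\zeta\rceil$ periods, for each $(i,b)\in D$ in turn. All surpluses then lie in $[-\lceil\nu\zeta\rceil,0]$. Play continues in rounds. In a round we first play the list. Then, for each $(i,b)\in U$ in turn, we play $(b,a_{-i})$ as long as $s(i,b)>0$.

Suppose a round starts with all surpluses on $U$ at most 1. In its first $M'$ periods, the list adds at most $M$ to a surplus and the errors add at most 1, whereas $m$ lone plays subtract at least $M+2$. So no action needs more than $m$ lone plays, and the round lasts at most $M'$ periods. It ends with all surpluses on $U$ again at most 1.

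An action in $U$ that needs no lone play gains at least $2-1=1$ over the round. One that does need a lone play has positive surplus just before its last such play, and so ends the round with surplus at least $-2$. Thus

$$\min\{s_{\rm start}+1,\,-2\}\le s_{\rm end}\le1.$$

After $\lceil\nu\zeta\rceil$ rounds, the surpluses on $U$ are therefore $O(1)$ in every period. The other surpluses remain nonpositive by (6).

Each deviating action now has weight at least $e^{-K}\nu\zeta$, and periods before $t_0$ contribute at most $3\nu^2\zeta$ to that weight. So, for large $\zeta$, we have $\pi_i^t(b)=v_i^t+O(\nu)$ on $U$ and $\pi_i^t(b)\le v_i^t+O(\nu)$ on $D\setminus U$. From then on every period has regret $O(\nu)$. The earlier periods number $O(\nu\zeta)$, so the total cost is $O(\nu\zeta)$.

CASE 2. *The profile $a$ is not a Nash equilibrium.* Consider finite lists of profiles different from $a$ that use every deviating action. To such a list attach the table $p$ in which $p_i(a_i)=u_i(a)$ and, for $b\ne a_i$, $p_i(b)$ is the payoff of $i$ at the last use of $b$. Only finitely many tables arise. Choose a list minimizing $\Phi(p)$, and a profile $x$ such that each $x_i$ maximizes $p_i$.

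If $x\ne a$, append $x$ to the list. By Lemma 3.4 and minimality, each $x_i$ still maximizes the new table. If $x=a$, append instead a profitable lone deviation from $a$, and rename this profile $x$. In both cases we obtain a list $x^1,\dots,x^k=x$ such that $x\ne a$ and each $x_i$ maximizes the table $p_i$ of that list.

Take $\xi=\nu^{k+1}$. Play $x^j$ for $\lceil\nu^{k+1-j}\zeta\rceil$ periods, for $j=1,\dots,k$, and then continue with $x$. By overwriting, during this final stretch $\pi_i^t(b)=p_i(b)+O(\nu)$ for all $(i,b)\in D$.

If $x_i\ne a_i$, then $p_i(x_i)$ is maximal and, by regularity, at least $u_i(a)+\kappa$. If $x_i=a_i$, then $p_i(b)\le u_i(a)-\kappa$ for every $b\ne a_i$. By (6), the regret of $x$ is $O(\nu)$ in each period of the final stretch. The preparation takes $O(\nu\zeta)$ periods, so the cost is again $O(\nu\zeta)$. ■

In Case 1 the lone deviations dissipate the gains from the objection. They keep all participants nearly indifferent, so that none has a reason to leave her place in the lottery. Combining the two theorems with Lemma 2.1 gives the classification.

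**Corollary 4.1** *In almost every finite game, a profile is durable if it is an inner strong equilibrium and is fragile otherwise.*

## 5. Long run outcomes

Section 4 concerns conventions that are already established. Play might also be trapped in a cycle or near a mixed equilibrium. We now show that under fading memory every such trap can be left at negligible cost. Memory is fading throughout this section.

A history is *$\xi$-settled at $a$* if at its end $z(a)\le\xi$ and $\pi_i(b)\le u_i(a)+\xi$ for all $i$ and $b$. A profile $a$ is *individually rational* if $u_i(a)\ge\max_b\min_{y_{-i}}u_i(b,y_{-i})$ for all $i$. A perceived payoff is never below the worst payoff of its action. Since $A$ is finite, for small $\xi$ a history can therefore be $\xi$-settled only at an individually rational profile.

**Lemma 5.1** *In every finite game, for all $\gamma,\xi\in(0,1]$ there is $T$ with the following property. For every $\zeta$, every history has a continuation of length at most $T\zeta$ and cost at most $\gamma\zeta$ which leaves it $\xi$-settled at some profile.*

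*Proof.* Put $\Lambda=2\bar\Phi/\gamma$. Choose an integer $L$ with $Ce^{-L}\le\xi/2$, and then $\theta>0$ with $\theta e^{\Lambda L}\le\min\{\xi/2,\gamma/(2L)\}$.

We proceed in stages. At the start of a stage choose a profile $x$ of zero regret and repeat it. Let $\rho_j$ be its regret after $j$ repetitions, and let $R_j=\rho_0+\dots+\rho_{j-1}$ be the cost so far. Abandon the stage, and start another, at the first $j\le L\zeta$ such that

$$\rho_j>\theta+\Lambda R_j/\zeta.\tag{8}$$

If there is no such $j$, stop after $L\zeta$ repetitions.

Under fading, idle actions keep their perceived payoffs. By Lemma 3.4, a stage abandoned at $j$ therefore lowers $\Phi(\pi)$ by exactly $\rho_j$. Summing (8), we see that at most $\bar\Phi/\theta$ stages are abandoned, and that together they cost at most $\bar\Phi\zeta/\Lambda=\gamma\zeta/2$.

In the last stage (8) never holds. So $\theta+\Lambda R_j/\zeta$ grows by a factor of at most $1+\Lambda/\zeta$ per period, and $\rho_j\le\theta e^{\Lambda L}$ for all $j\le L\zeta$. This stage costs at most $\gamma\zeta/2$. At its end $z(x)\le e^{-L}$, and Lemma 3.2(iii) gives

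$$\max_b\pi_i(b)\le u_i(x)+Ce^{-L}+\theta e^{\Lambda L}\le u_i(x)+\xi.$$

Take $T=L(1+\bar\Phi/\theta)$. ■

Next we describe cheap moves between conventions.

**Definition 5.1** *A profile $x$ is an improvement on $a$ if there is a set $S$ of players such that the following holds for every profile $y$ with $y_i=x_i$ for $i\in S$ and $y_j\in\{a_j,x_j\}$ for $j\notin S$:*

*(i) $u_i(y)=u_i(x)\ge u_i(a)$ for all $i\in S$;*

*(ii) $u_j(b,y_{-j})=u_j(b,x_{-j})\le u_j(x)$ for all $j\notin S$ and $b\in A_j$.*

Thus a coalition moves without loss to its members. Outsiders, who may be hurt, adjust to best replies, and their adjustments do not disturb anyone else. Taking $S$ to be all players shows that every weak Pareto improvement qualifies.

**Lemma 5.2** *Let $x$ be an improvement on $a$. For all $\gamma,\xi'\in(0,1]$ there are $\xi>0$ and $T$ such that, for large $\zeta$, every history $\xi$-settled at $a$ has a continuation of length at most $T\zeta$ and cost at most $\gamma\zeta$ which leaves it $\xi'$-settled at $x$.*

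*Proof.* An outsider with $x_j=a_j$ and $u_j(x)\ge u_j(a)$ can be added to $S$ without violating the definition. We may therefore assume that outsiders with $x_j=a_j$ have $u_j(x)<u_j(a)$. Fix an integer $L$ with $Ce^{-L}\le\xi'$. Let $\nu$ be small, $\xi=\nu^3$, and $y^0=(x_S,a_{-S})$.

For each $j\notin S$ and $b\ne a_j$, play $(b,y^0_{-j})$ for $\lceil\nu^2\zeta\rceil$ periods. Then play $y^0$ for $\lceil\nu\zeta\rceil$ periods. This costs $O(\nu\zeta)$. Now $z(a)=O(\nu)$, so $\pi_i(a_i)=u_i(a)+O(\nu)$ for all $i$. Together with overwriting, this gives

$$\pi_i(x_i)\ge u_i(a)-O(\nu)\quad(i\in S),$$

$$\pi_j(b)=u_j(b,x_{-j})+O(\nu)\quad(j\notin S,\ b\ne a_j).$$

The other actions of each $i\in S$ have been idle, and are perceived at no more than $u_i(a)+\xi$.

From now on each $i\in S$ plays $x_i$. Each outsider $j$ plays $a_j$ until the first time that $\pi_j(a_j)\le u_j(x)+\nu$, and plays $x_j$ thereafter. Every profile played is one of the profiles $y$ of Definition 5.1.

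A member of $S$ earns $u_i(x)\ge u_i(a)$, so her regret stays $O(\nu)$. For an outsider, the action in use is always perceived at no less than $u_j(x)-O(\nu)$, and each idle action at no more than $u_j(x)+O(\nu)$. So her regret is also $O(\nu)$.

While $j$ plays $a_j$ she earns at most $u_j(x)$. After $k\ge\zeta$ such periods, her earlier experience has weight at most $\zeta e^{-k/\zeta}$ and her new experience has weight at least $\zeta e^{-K}/3$. So all switches occur within $O(\zeta\log(1/\nu))$ periods.

Continue with $x$ for $L\zeta$ more periods. Then $z(x)\le e^{-L}$ and $\pi_i(x_i)\le u_i(x)+\xi'$, while every other action of $i$ is perceived at no more than $u_i(x)+O(\nu)$. The total cost is $O\big(\nu(L+\log(1/\nu))\zeta\big)$. A sufficiently small $\nu$ gives the result. ■

We now compare the costs of entering and leaving $A^*$, in the spirit of Ellison (2000).

**Theorem 5.1** *Suppose that from every individually rational profile a finite, possibly empty, chain of improvements leads to an inner strong equilibrium. Let memory be fading. Then for every $\varepsilon>0$, for large $\lambda$ and $\zeta$, and after any history,*

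$$\liminf_{t\to\infty}\ \frac1t\,\big|\{\tau\le t:x(\tau)\in A^*\}\big|\ \ge\ 1-\varepsilon\qquad\text{almost surely.}$$

*Proof.* By Theorem 4.1, choose $\xi$ and $c$ that work for the tolerance $\varepsilon/2$ at every $a\in A^*$. Fix one chain from each individually rational profile. Apply Lemma 5.1 and then Lemma 5.2 along the relevant chain, choosing the accuracies backwards from the ends of the chains.

We obtain $T$ such that, for large $\zeta$, every history has a continuation of length at most $T\zeta$ and cost at most $c\zeta/(4K)$ that ends with $z(a)\le\xi$ for some $a\in A^*$. By Lemma 3.1 its probability is at least $e^{-c\lambda\zeta/2}$ for large $\lambda$. So the waiting time for this event has geometric tails and mean at most $T\zeta e^{c\lambda\zeta/2}$, uniformly over histories.

Divide time into cycles, each consisting of such a wait followed by $Q=\lfloor e^{c\lambda\zeta}\rfloor$ periods. If $z(a)\le\varepsilon/2$ throughout these $Q$ periods, then by (3) play differs from $a$ in at most $\varepsilon Q/2+\zeta$ of them. The opposite event has conditional probability at most $e^{-c\lambda\zeta}$. Hence, for large $\lambda$ and $\zeta$, the number of periods in a cycle spent outside $A^*$ has conditional mean at most

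$$T\zeta e^{c\lambda\zeta/2}+\frac{\varepsilon Q}{2}+\zeta+1\le\varepsilon Q.$$

Its conditional second moment is bounded uniformly over cycles, and each cycle lasts at least $Q$ periods. The strong law for martingale differences completes the proof. ■

Lemma 5.1 also strengthens fragility. From any history, play can settle at negligible cost either at a given fragile profile $a$ or at some $x\ne a$, and in the latter case $z(a)\ge1-z(x)$ is already large. So under fading memory, for some $\varepsilon>0$, the expected time until $z(a)>\varepsilon$ is at most $e^{o(\lambda\zeta)}$ after every history.

## 6. Application to three classes of games

We say that learning *selects* $A^*$ when the conclusion of Theorem 5.1 holds. Statements about selection refer to fading memory, while statements about durability and fragility hold under both rules. Payoffs are understood to be rescaled to $[0,1]$.

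### 6.1. Common interest and Chicken

A game has *common interest* if every player strictly prefers one profile $a^*$ to every other profile.

**Proposition 6.1** *In every finite game of common interest, $A^*=\{a^*\}$ and learning selects it.*

*Proof.* Every deviator from $a^*$ loses, so $a^*\in A^*$. For any other profile, $a^*$ is both an objection and an improvement. ■

This includes Roy's games of Pure Coordination and Common Interest, with no further restriction on payoffs. Efficiency prevails however risky it is and however many players must move together.

In Chicken, the two asymmetric equilibria are inner strong. The player who fights earns her best payoff and joins no objection, and her opponent loses by deviating alone. Mutual fighting is not individually rational. From mutual accommodation, a lone switch to fighting is both a strict objection and an improvement. So learning selects the asymmetric equilibria. Mutual accommodation, which Roy obtains for $\zeta=1$ under payoff restrictions, is fragile.

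### 6.2. Public goods

Each player may contribute at a cost $k_i>0$, which is never refunded. A good worth $V_i>k_i$ to player $i$ is provided to all if the set of contributors is *winning*. Supersets of winning sets are winning, the set of all players is winning, and the empty set is not.

**Proposition 6.2** *The inner strong equilibria are the profiles whose contributors form a minimal winning set, and learning selects them.*

*Proof.* At such a profile a free rider earns $V_i$, whereas contributing pays at most $V_i-k_i$. So no objection uses a new contributor. Any other deviation stops provision and strictly hurts those who withdraw. Thus the profile is in $A^*$.

At an individually rational profile, the set of contributors is empty or winning. In either case the profile is weakly Pareto dominated by one with a minimal winning set. The latter is an improvement and, if the two differ, an objection. Since profiles in $A^*$ are individually rational, this identifies $A^*$, and Theorem 5.1 applies. ■

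By contrast, suppose that free riding is strictly dominant while everyone prefers full contribution to none, as in the Prisoners' Dilemma. Then the only Nash equilibrium has an objection, $A^*$ is empty, and every regular profile is fragile. This suggests a reading of Roy's motivating puzzle, in which the same households sustain a festival but fail to maintain their streets. A good that is provided in full or not at all supports a durable convention. A good that deteriorates a little with each defection does not.

### 6.3. Coalition formation and matching

Fix a family of feasible coalitions containing all singletons. As in Hart and Kurz (1983), each player names a feasible coalition containing herself, and a coalition $J$ forms if all its members name it. A member then earns $U_i(J)$, and no player is indifferent between two coalitions. A player whose proposal fails earns a fixed amount below $U_i(\{i\})$.

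We identify a partition into feasible coalitions with the profile in which everyone names her own cell. A feasible coalition *blocks* the partition if all its members strictly prefer it to their cells. The *core* is the set of unblocked partitions. Every individually rational partition is a strict Nash equilibrium, so that concept predicts very little here.

**Proposition 6.3** *(i) The set $A^*$ is the core.*

*(ii) Learning selects the stable matchings in every marriage market, and in every roommate problem that has a stable matching.*

*Proof.* (i) A player whose proposal fails can object alone, and a blocking coalition also gives an objection. Conversely, suppose that an objection to a core partition uses the deviating action $J$ of player $i$. Failure pays less than her present payoff. So $J$ must form with positive probability, and $i$ must strictly prefer it to her cell. Since $J$ is not a cell, all its members deviate when it forms, and the same reasoning applies to each. Thus $J$ blocks, a contradiction.

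(ii) Individually rational profiles contain no failed proposals, so they are partitions. Let $J$ block such a partition $a$. Form $x$ by letting $J$ form, making the remaining members of the cells that meet $J$ single, and leaving other cells unchanged. Let $S$ consist of $J$ and the unchanged cells.

Condition (i) of Definition 5.1 is immediate. At each profile $y$ of that definition, an outsider who names anything but her singleton fails. Indeed, the only coalition containing her that others may be naming is her old cell, which has lost a member to $J$. This gives condition (ii), so $x$ is an improvement.

Roth and Vande Vate (1990) prove that from every matching in a marriage market, some finite sequence of such blocking steps reaches a stable matching. Diamantoudi et al. (2004) prove the same for roommate problems with strict preferences that have a stable matching. Theorem 5.1 applies. ■

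## 7. A discussion on limits and waiting times

Roy (2006) emphasizes that the limits of long memory and high rationality need not commute, and that beliefs without experience are central. In the games covered by Theorem 5.1, the long run frequency of $A^*$ tends to one in either order and for all such beliefs. The Prisoners' Dilemma lies outside this class. None of its outcomes is durable, and our results do not say which is played most often.

Escape from a bad convention may take long, but it is much faster than escape from an inner strong equilibrium. For the games of Propositions 6.1 and 6.2 the contrast can be made explicit.

**Proposition 7.1** *Let memory be fading, and suppose every individually rational profile is weakly Pareto dominated by a member of $A^*$. For fixed $\zeta$ and $\xi>0$ there is $M$, independent of $\lambda$, such that after any history the expected time until $z(a)\le\xi$ for some $a\in A^*$ is at most $Me^{K(n+1)\lambda}$.*

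*Proof.* Choose an integer $L\ge1$ with $e^{-L}\le\xi$, and let $\xi'$ be small. By Lemma 5.1, at cost at most $1/2$ play becomes $\xi'$-settled at an individually rational profile $y$. Now play a dominating $a\in A^*$ for $L\zeta$ periods. The first costs at most $n$.

Afterwards $\pi_i(a_i)\ge u_i(y)-O(\zeta\xi')$, by Lemma 3.2(ii) if $a_i\ne y_i$ and by Lemma 3.2(iii) otherwise. Idle actions are perceived at no more than $u_i(y)+\xi'$. The remaining periods thus cost $O(L\zeta^2\xi')$, which is at most $1/2$ for small $\xi'$. The whole continuation costs at most $n+1$, and its length is bounded independently of $\lambda$ and of the history. Apply Lemma 3.1 repeatedly. ■

The coefficient of $\lambda$ in the exponent for arrival does not grow with memory. By Theorem 4.1, the coefficient for departure grows at least in proportion to it.

## 8. Conclusion

Players who respond to their own remembered average payoffs behave, over long horizons, as if they could form coalitions at random. In generic finite games their durable conventions are exactly the inner strong equilibria. With fading memory they also find these equilibria in broad classes of games.

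The characterization holds for Roy's truncated memory, but we have proved selection only for fading memory. Lemma 5.1 uses the fact that an idle action keeps its perceived payoff, and this fails under truncation. Whether Theorem 5.1 survives there remains open. So do the choice among several inner strong equilibria and the long run behavior of games in which improvements do not lead to one.
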